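# A Short Proof of the Breach Probability for Orthogonal Data Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the analysis by Liu, Giannella and Kargupta of data perturbation by a secret orthogonal matrix. Its central result is a formula for the probability of a privacy breach when an attacker knows $k<n$ linearly independent input-output pairs in $\mathbb{R}^n$ and guesses uniformly among the orthogonal matrices consistent with them. As printed, the formula is valid in general only for $n-k=2$, and its authors later published a correction. We give a short, self-contained proof of the correct formula in all dimensions. It computes one probability in two ways, using a reflection and polar coordinates in the plane. It needs no parametrization of the consistent matrices and no surface areas. We also include the standard proof of the eigenvector theorem behind the same paper's second attack.

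## 1 Introduction

An organization that holds sensitive records may want outsiders to mine them without seeing them. One proposal is to multiply every record by the same secret orthogonal matrix [3, 4]. Distances are unchanged, so distance-based mining loses no accuracy. How much privacy remains depends on what an attacker already knows.

Liu, Giannella and Kargupta [1] studied two attackers. The first knows some records together with their perturbed versions. The second holds an independent sample from the distribution of the data. Only the first attack receives a mathematical analysis of its success probability. The outcome, equation (2) of [1], is the main result of that paper and the subject of this one.

That equation cannot be proved as printed, because it is false unless the known records leave exactly two dimensions undetermined. The error was found and corrected by the same authors [2]. We therefore prove the correct formula for every dimension and every error tolerance. It reduces to the printed one in the two-dimensional case. Our contribution is the proof, which replaces the passage through a smaller orthogonal group and the areas of spherical caps by one double count. The devices it uses are classical and are credited in Section 5.

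The statements labeled Theorem 1 and Corollary 1 in [1] concern the second attack. We prove them too, so that both analyses are covered. Their textbook proof is a single matrix identity, and we do not claim to simplify it.

Section 2 fixes the setting. Section 3 proves the breach formula, and Section 4 proves the eigenvector results. Section 5 compares our argument with earlier ones, and Section 6 concludes.

## 2 Distance Preserving Transformations

We keep the notation of [1]. Vectors are real columns, $M'$ is the transpose of $M$, and $\|\cdot\|$ is the Euclidean norm. The group of $n\times n$ orthogonal matrices is $\mathbb{O}_n$, and $\angle(a,b)\in[0,\pi]$ is the angle between nonzero vectors $a$ and $b$. As in [1], we consider only distance preserving maps that fix the origin, that is, maps $x\mapsto M_Tx$ with $M_T\in\mathbb{O}_n$.

### 2.1 Prior Knowledge

The private records are the columns of a matrix $X$. The owner publishes $Y=M_TX$ and keeps $M_T$ secret. Besides $Y$, the attacker has one of the following.

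**Known input-output:** She has an $n\times k$ submatrix $X_k$ of $X$ and the matching columns $Y_k=M_TX_k$. The columns of $X_k$ are linearly independent in [1], but we will not need this.

**Known sample:** The records are independent copies of a random vector $V$ with finite second moments, and she has further independent copies of $V$.

## 3 Known Input-Output Attack

Let $Col(X_k)$ be the column space of $X_k$, let $E$ be its orthogonal complement, and put $r=\dim E$. Thus $r=n-k$ when the known records are linearly independent. Write $d(x,X_k)$ for the distance from $x$ to $Col(X_k)$. Define
$$\mathbb{M}=\{M\in\mathbb{O}_n: MX_k=Y_k\},\qquad \mathbb{G}=\{Q\in\mathbb{O}_n: QX_k=X_k\}.$$
Every element of the compact group $\mathbb{G}$ fixes $Col(X_k)$ pointwise and hence maps $E$ onto itself.

The attacker draws $\hat M$ uniformly from $\mathbb{M}=M_T\mathbb{G}$, meaning that $M_T'\hat M$ has the invariant (Haar) distribution on $\mathbb{G}$. The only property of this choice that we use is
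$$\hat MQ\text{ has the same distribution as }\hat M,\quad\text{for each fixed }Q\in\mathbb{G}.\tag{1}$$
She estimates a record $x$ from $y=M_Tx$ by $\hat x=\hat M'y$. For $\epsilon\ge0$, the *$\epsilon$-privacy breach probability* is
$$\rho(x,\epsilon)=\Pr\big[\,\|\hat x-x\|\le\|x\|\epsilon\,\big].$$
Here $x$, $X_k$ and $M_T$ are fixed, and only $\hat M$ is random.

*Remark.* The coordinate description of the uniform choice in [1] also gives (1). There $\hat M=M_T(U_kU_k'+UPU')$, where the columns of $U_k$ and $U$ are orthonormal bases of $Col(X_k)$ and $E$, and $P$ is uniform on $\mathbb{O}_r$. For $Q\in\mathbb{G}$ we have $U_k'Q=U_k'$ and $U'Q=(U'QU)U'$, with $U'QU\in\mathbb{O}_r$. Multiplying $\hat M$ on the right by $Q$ therefore replaces $P$ by $P(U'QU)$, which is again uniform.

### 3.1 Probability of Privacy Breach

**Theorem 1** *Let $\hat M$ be a random element of $\mathbb{M}$ satisfying (1). Let $x\in\mathbb{R}^n$, $\epsilon\ge0$ and $d=d(x,X_k)$. If $\|x\|\epsilon\ge2d$, then $\rho(x,\epsilon)=1$. Otherwise $r\ge1$, and with $\alpha=2\arcsin\big(\|x\|\epsilon/(2d)\big)\in[0,\pi)$,*
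$$\rho(x,\epsilon)=\frac12\quad\text{if }r=1,\qquad\qquad \rho(x,\epsilon)=\frac{\int_0^\alpha\sin^{r-2}\theta\,d\theta}{\int_0^\pi\sin^{r-2}\theta\,d\theta}\quad\text{if }r\ge2.\tag{2}$$

*Proof.* Since $\hat M'M_TX_k=\hat M'Y_k=X_k$, we have $\hat M'M_T\in\mathbb{G}$. If $d=0$, this gives $\hat x=x$. If $d>0$, write $x=p+d\,e$ with $p\in Col(X_k)$ and $e$ a unit vector in $E$. Then $u=\hat M'M_Te$ is also a unit vector in $E$, and
$$\|\hat x-x\|=d\,\|u-e\|=2d\sin\tfrac12\angle(u,e).$$
This is at most $2d$, which proves the first assertion. In the remaining case it shows that $\rho(x,\epsilon)=\Pr[\angle(u,e)\le\alpha]$.

Draw a point $w$ uniformly from the solid unit ball of $E$, independently of $\hat M$. We compute $\Pr[\angle(u,w)\le\alpha]$ in two ways.

*Fix $w\ne0$.* Put $v=e-w/\|w\|$, and let $Q$ be the reflection $I_n-2vv'/\|v\|^2$, or $I_n$ if $v=0$. Then $Qe=w/\|w\|$, so $\angle(u,w)=\angle(Q'u,e)$. Also $Q\in\mathbb{G}$, because $v\in E$. By (1), the vector $Q'u=(\hat MQ)'M_Te$ is distributed like $u$. So for every $w\neq0$ the conditional probability is $\rho(x,\epsilon)$.

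*Fix $u$.* If $r=1$, the ball is a segment. The angle is $0$ on one half and $\pi$ on the other, so the conditional probability is $1/2$.

If $r\ge2$, write $w=au+z$ with $z\perp u$, and put $s=\|z\|$. The vector $z$ lies in a space of dimension $r-1$, where a ball of radius $s$ has volume proportional to $s^{r-1}$. Hence $(a,s)$ has density proportional to $s^{r-2}$ on the half disc $a^2+s^2\le1$, $s>0$. In polar coordinates $(a,s)=(\ell\cos\theta,\ell\sin\theta)$ we have $\theta=\angle(u,w)$ and
$$s^{r-2}\,da\,ds=\ell^{r-1}d\ell\cdot\sin^{r-2}\theta\,d\theta,\qquad 0<\ell\le1,\quad 0<\theta<\pi.$$
So $\theta$ has density proportional to $\sin^{r-2}\theta$. For every $u$, the conditional probability is therefore the ratio in (2).

Each computation gives a constant, and by Fubini's theorem both constants equal $\Pr[\angle(u,w)\le\alpha]$. ∎

To compare with [1], suppose that $t=\|x\|\epsilon/(2d)$ is less than one. The value printed there is $\frac2\pi\arcsin t$ for every $r$. Formula (2) gives
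$$\rho=\tfrac12\quad(r=1),\qquad \rho=\tfrac2\pi\arcsin t\quad(r=2),\qquad \rho=t^2\quad(r=3).$$
For example, let the only known record be the first standard basis vector, let $x$ be the second, and take $\epsilon=1$. The printed value is $1/3$, whereas the true values for $n=2,3,4$ are $1/2$, $1/3$ and $1/4$.

For each fixed $r\ge2$, formula (2) is asymptotic to a positive constant times $t^{r-1}$ as $t\to0$. The printed formula, which is asymptotically linear in $t$, thus fails for every $r\ge3$ as well as for $r=1$.

For numerical work with $r\ge2$, substitute $\tau=\sin^2(\theta/2)$. Then $\sin^{r-2}\theta\,d\theta=2^{r-2}\big(\tau(1-\tau)\big)^{(r-3)/2}d\tau$, so
$$\rho(x,\epsilon)=I_{t^2}\Big(\frac{r-1}{2},\frac{r-1}{2}\Big),$$
where $I$ is the regularized incomplete beta function.

### 3.2 Attack Technique

The isometry $M_T$ carries $x$ to $y$ and $Col(X_k)$ onto $Col(Y_k)$. Hence $\|x\|=\|y\|$ and $d(x,X_k)=d(y,Y_k)$, and the attacker can evaluate $\rho(x,\epsilon)$ without knowing $x$.

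For fixed $r$ and $\epsilon$, Theorem 1 shows that the breach probability of a nonzero record is a nonincreasing function of $d(y,Y_k)/\|y\|$. A record that minimizes this ratio is a best target for the attack. The ratio does not involve $\hat M$, so Theorem 1 applies to the selected record. The same record also maximizes the formula printed in [1], so the error there does not affect this selection rule.

## 4 Known Sample Attack

The second attack matches the principal axes of $V$ with those of $M_TV$. Write $\Sigma_V$ for the population covariance matrix of $V$, and $\mathcal{Z}(V)_\lambda$ for the set of unit vectors $z$ with $\Sigma_Vz=\lambda z$. The next two statements are Theorem 1 and Corollary 1 of [1]. Only the second needs distinct eigenvalues.

**Theorem 2** *Let $V$ have finite second moments and let $M_T\in\mathbb{O}_n$. Then $\Sigma_V$ and $\Sigma_{M_TV}$ have the same eigenvalues, with the same multiplicities, and $M_T\mathcal{Z}(V)_\lambda=\mathcal{Z}(M_TV)_\lambda$ for every $\lambda$.*

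*Proof.* Linearity of expectation gives $\Sigma_{M_TV}=M_T\Sigma_VM_T'$. Hence
$$(\Sigma_{M_TV}-\lambda I_n)M_T=M_T(\Sigma_V-\lambda I_n).$$
So the length-preserving bijection $M_T$ maps the kernel of $\Sigma_V-\lambda I_n$ onto the kernel of $\Sigma_{M_TV}-\lambda I_n$. ∎

Now assume that $\Sigma_V$ has distinct eigenvalues $\lambda_1>\dots>\lambda_n$. Choose any $z_i\in\mathcal{Z}(V)_{\lambda_i}$ and $w_i\in\mathcal{Z}(M_TV)_{\lambda_i}$, and let $Z$ and $W$ be the matrices with these columns.

**Corollary 1** *Under this assumption, $M_T=WD_0Z'$ for some diagonal matrix $D_0$ with diagonal entries $\pm1$.*

*Proof.* The eigenspaces are lines, so Theorem 2 gives $M_Tz_i=\pm w_i$, that is, $M_TZ=WD_0$. Eigenvectors of a symmetric matrix for different eigenvalues are orthogonal, so $Z^{-1}=Z'$. ∎

These statements concern exact covariances. The accuracy obtained from sample covariances is examined experimentally in [1], and we do not treat it here.

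## 5 Related Work

**The breach probability:** The closest work is [1] and its sequel [2]. The sequel corrects the formula, gives a rigorous analysis, and treats known inputs whose outputs must first be identified. It works with orthonormal bases attached to both $X_k$ and $Y_k$, states the answer by cases, and places its proofs and longer derivations in an appendix. The formula in Theorem 1 should therefore not be regarded as new.

The derivation outlined in [1] has four steps.

1. Parametrize $\mathbb{M}$ bijectively by $\mathbb{O}_{n-k}$.
2. Express the estimation error through this bijection.
3. Show that a uniform orthogonal matrix sends a fixed vector to a point distributed according to surface area on a sphere.
4. Compute the relative area of a spherical cap.

In our proof the first step is absent, and the second becomes the observation that $\hat M'M_T$ fixes the known records. The last two are replaced by the double count. We never identify the distribution of $u$, so we need neither surface measure nor a uniqueness theorem for invariant measures. The one integral is taken in a plane, whatever the value of $r$.

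**Caps and chords:** Li [5] expresses the area of a cap through the incomplete beta function. Sidiropoulos [6] uses that expression to obtain the distribution of the length of a random chord, with separate formulas for caps smaller and larger than a hemisphere. Either result supplies the fourth step above, leaving the first three to be done. Our proof uses neither and has no division at the hemisphere.

**Invariance arguments:** Integrating one invariant measure against another and exchanging the order of integration is the classical way to prove uniqueness of such measures; see Christensen [7] and Mattila [8, Chapter 3]. Our double count borrows this idea and applies it only to the event of interest. The matrix $Q$ is a Householder reflection [9]. The density $\sin^{r-2}\theta$ for the angle of a spherically symmetric vector is classical [10, Section 1.5], as is the behavior of principal components under orthogonal maps [11]. What we add is the arrangement of these ideas into a direct proof of Theorem 1.

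## 6 Conclusions

We proved the exact breach probability of the uniform known input-output attack on an orthogonal perturbation, in every dimension and for every tolerance. The estimation error depends only on one random angle. Comparing the attacker's guess with an independent point of a ball determines the distribution of that angle from the invariance property (1) alone.
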